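\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lt}{\mathcal{L}_t}
\newcommand{\Lhat}{\hat{\mathcal{L}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dhat}{\hat{\delta}}
\newcommand{\dbar}{\bar{\delta}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mandoline}{\textsc{Mandoline}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\TV}{TV}

\title{Model Evaluation with Fewer Samples than Slices\\ under a Known Bounded-Degree Dependency Graph}
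\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model's performance on an unlabeled target distribution is usually estimated by learning a density ratio and reweighting labeled source data. When the shift runs along $k$ binary slices, learning the ratio takes order $k$ samples. We show that evaluation can take fewer. We assume that the slices capture the relevant shift exactly and that the log weights have bounded second moments. In both domains, the slices form a Markov random field on a known graph of bounded degree, with conditional probabilities bounded away from $0$ and $1$. The loss is bounded and otherwise arbitrary. In this setting, a polynomial-time algorithm reaches any fixed accuracy from $O(k/\log k)$ samples, even under long-range dependence. If the slice statistics are also sub-Gaussian, as they are in the graphical model of \mandoline, we determine how the minimax error falls with the sample size $n$. For shifts of size $R\le1$ and each fixed $J$, it has order $R^{J+1}$ when $k^{J/(J+1)}\ll n\ll k^{(J+1)/(J+2)}$. It has order $n^{-1/2}$ when $k=O(n)$. These savings come from knowing the graph. Without it, a sufficiently small fixed error takes $\Theta(k\log k)$ samples, even if the graph is a matching.
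\end{abstract}

\section{Introduction}

Practitioners often need to know how a model will perform on data for which they have no labels. \mandoline~\citep{chen2021} asks them for two kinds of knowledge: binary \emph{slices} that describe the axes of the shift, and a graph that records which slices depend on each other. It fits a log-linear density ratio on the slices and uses it to reweight a labeled validation set.

This approach creates a tension. A shift may consist of many small changes, and every omitted axis leaves a bias, so one wants many slices. But each slice adds parameters to the density ratio. With $k$ slices and $o(k)$ samples, no estimate of the ratio need be better than the constant $1$. The analysis of \citet{chen2021} does not make the cost of $k$ explicit. Their appendix argues informally, through an example with independent slices, that knowing the dependence structure should matter more as $k$ grows. We ask how many samples evaluation with $k$ slices really needs, and how much the graph is worth.

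Our starting point is that the graph supplies something besides a list of features. It yields an almost \emph{unbiased} estimate of the parameters of the density ratio, computed from local counts. With $o(k)$ samples this estimate is mostly noise. However, products of independent copies are still almost unbiased, and evaluation asks for only one average, in which the noise may cancel. The main obstacle is long-range dependence, which makes the noise move many examples together. We overcome it by learning a few directions of the ratio and leaving the others implicit.

Throughout, the slices capture the relevant shift exactly, the graph has bounded degree, conditional probabilities are bounded away from $0$ and $1$, and the log weights satisfy a second-moment bound (Assumption~\ref{a:main}). Both slice distributions are unknown, and the bounded loss follows no model. We prove three results.
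\begin{itemize}
\item \textbf{Evaluation is easier than density ratio estimation.} Given the graph, $O(k/\log k)$ samples suffice for any fixed accuracy, in polynomial time (Theorem~\ref{thm:any}). No correlation decay is required, so low-temperature Ising models are included.
\item \textbf{Weak dependence gives a polynomial saving.} If the slice statistics are sub-Gaussian, error $\varepsilon$ takes $k^{1-c(\varepsilon)}$ samples with $c(\varepsilon)>0$. The minimax error gains one power of the shift size at each of $n=k^{1/2},k^{2/3},k^{3/4},\dots$, and the parametric rate holds as soon as $k=O(n)$ (Theorem~\ref{thm:weak} and Corollary~\ref{cor:rates}).
\item \textbf{The graph is necessary.} If it is an unknown matching, a sufficiently small fixed error takes $\Theta(k\log k)$ samples, which is enough to learn both distributions (Theorem~\ref{thm:unknown}).
\end{itemize}
To our knowledge, earlier guarantees for this task with more densely shifting covariates than samples assume a parametric model for the loss, and covariates that are Gaussian or linear images of independent variables.

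\section{Background}

We review why weighting becomes expensive with many slices (Section~\ref{sec:iw}) and then state the problem (Section~\ref{sec:problem}).\footnote{Appendix~\ref{app:related} discusses further work and credits the techniques that we borrow.}

\noindent\textbf{Notation.} Subscripts $s$ and $t$ refer to the source and the target. For $g\in\{\pm1\}^k$ and $S\subseteq[k]$, let $g_S=\prod_{i\in S}g_i$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|X\|_q=(\E|X|^q)^{1/q}$, and $\sig(t)=e^t/(1+e^t)$. The relation $a\ll b$ means $a/b\to0$. Constants $c,C>0$ may change between lines.

\subsection{Importance Weighting}\label{sec:iw}

Importance weighting estimates a target mean by a source average weighted by $w=p_t/p_s$. KLIEP and its log-linear version~\citep{sugiyama2008,tsuboi2009} fit $w$ by minimizing a Kullback--Leibler divergence. For Markov random fields with more parameters than samples, their guarantees assume that few parameters change~\citep{liu2017,kim2021}. Doubly robust methods~\citep{chernozhukov2018} add a regression model for the loss, and need one of the two fits to be consistent.

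Neither fit is available when the shift is dense, the loss is arbitrary and $n\ll k$. The closest results are those of \citet{celentano2023} and \citet{chenliu2024}. They estimate a mean when the dimension is proportional to $n$, using linear or generalized linear outcome models and Gaussian or similar designs.

\subsection{Problem Formulation}\label{sec:problem}

Each example has a slice vector $g\in\{\pm1\}^k$ and a loss $\ell\in[0,1]$ incurred by a fixed model. We observe $n$ independent pairs $(g,\ell)$ from the source and $n$ independent vectors $g$ from the target. The slice vectors have laws $p_s$ and $p_t$. Our goal is to estimate $\Lt=\E_t[\ell]$.

\paragraph{Example 2.3.} Fix $R\in(0,1]$. Let $p_s$ be uniform, and let the target slices be independent with means $Rv_i/(2\sqrt k)$, for a uniformly random $v\in\{\pm1\}^k$. If $\ell=\ind{v^\top g>0}$, the source performance tends to $1/2$, while the target performance tends to $\Pr(\mathcal N(0,1)\le R/2)$. The shift therefore matters. Yet when $n\ll k$, the posterior mean of $w$ given the observed slice vectors tends to $1$ in mean square (Appendix~\ref{app:lower}). Asymptotically, the best estimate of the weights makes no adjustment at all.

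\section{The Swap Framework}

We first describe the model (Section~\ref{sec:model}). We then write the target performance without a partition function (Section~\ref{sec:swap}) and build two estimators from this identity (Section~\ref{sec:estimators}).

\subsection{Modeling the Slices}\label{sec:model}

Fix an integer $\Delta\ge0$ and $\alpha\in(0,1/4]$. Let $G$ be a graph on $[k]$ of maximum degree at most $\Delta$, and let $\partial i$ be the set of neighbors of $i$.

\begin{assumption}[Slices, graph and overlap]\label{a:main}
\leavevmode
\begin{enumerate}
\item The slices capture the relevant shift: $\E_s[\ell\mid g]=\E_t[\ell\mid g]$.
\item Both $p_s$ and $p_t$ are positive. Under each, the probability of $g_i=1$ given all other slices depends only on the slices in $\partial i$, and lies in $[\alpha,1-\alpha]$.
\item For independent $x\sim p_s$ and $y\sim p_t$, the variable $U=\log w(x)-\log w(y)$ satisfies $\E U^2\le R^2$.
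\end{enumerate}
\end{assumption}

The first condition corresponds to perfect, fully specified slices in the terminology of \citet{chen2021}. The third holds whenever $\log w$ has second moment at most $R^2/4$ in both domains. We call $R$ the \emph{size} of the shift.

Expand either law as $\log p(g)=\sum_S\psi_Sg_S$. The conditional log odds of $g_i$ equal $2\sum_{S\ni i}\psi_Sg_{S\setminus i}$, so the second condition forces $\psi_S=0$ unless $S$ is a clique. Let $\phi(g)\in\{\pm1\}^d$ list $g_S$ over the nonempty cliques, so that $k\le d\le2^\Delta k$. With $\delta=\psi^t-\psi^s$, we have $w(g)\propto\exp(\delta^\top\phi(g))$.

Our sharper bounds use one more condition.

\begin{assumption}[Weak dependence]\label{a:weak}
Under both $p_s$ and $p_t$, we have $\E\exp(v^\top(\phi-\E\phi))\le\exp(K^2\|v\|^2/2)$ for all $v\in\mathbb R^d$.
\end{assumption}

If every component of $G$ has at most $s$ vertices, Hoeffding's lemma gives this with $K^2=2^s$. It therefore holds automatically for the matchings used in \mandoline. It also follows from Gaussian concentration under Dobrushin's uniqueness condition~\citep{kulske2003}. At low temperature it can fail for every fixed $K$.

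\subsection{Weighting by Swapping}\label{sec:swap}

Pair a source example $x$, which has loss $\ell$, with an independent target example $y$. Put $z=\phi(x)-\phi(y)$. Then $U=\delta^\top z$ and $\|z\|^2\le4d$. The quantity $e^U$ is the likelihood ratio for swapping the two examples, and it contains no normalizing constant.

\begin{proposition}\label{prop:swap}
Under Assumption~\ref{a:main}, $\Lt=\E[\ell e^U]$, and $\E[e^UF(z)]=\E F(-z)$ for every function $F$. Moreover, for every $v\in\mathbb R^d$,
\begin{equation}\label{eq:logistic}
\E\log(1+e^{v^\top z})-\E\log(1+e^U)\ \ge\ 2\,\E\big(\sig(v^\top z)-\sig(U)\big)^2.
\end{equation}
\end{proposition}

\subsection{Estimation Approach}\label{sec:estimators}

\noindent\textbf{Local Counts.} For a slice $i$ and a pattern $\beta\in\{\pm1\}^{\partial i}$, let $N_{i\beta}^\pm$ count the examples that show $\beta$ and have $g_i=\pm1$. Write $H(N)=\sum_{j=1}^N1/j$. For a clique $S$ with smallest element $i$, set
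\begin{equation}\label{eq:psihat}
\hat\psi_S=2^{-|\partial i|-1}\sum_\beta\beta_{S\setminus i}\big(H(N_{i\beta}^+)-H(N_{i\beta}^-)\big).
\end{equation}
Using harmonic numbers in place of logarithms makes the bias exponentially small. Let $\dhat=\hat\psi^t-\hat\psi^s$.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{a:main}, there are $c,C$ depending only on $\Delta,\alpha$ such that, for $k\ge2$ and $m\ge C\log k$ samples from each domain,
\[
\|\E\dhat-\delta\|\le e^{-cm},\qquad \Cov(\dhat)\preceq (C/m)\,I.
\]
\end{proposition}

\noindent\textbf{Series Estimator.} Pair up half of the data into $n'=\lfloor n/2\rfloor$ independent copies $(z_i,\ell_i)$. For each $j\ge1$, divide the other half into $j$ batches of size $\lfloor n/(2j)\rfloor$, and compute $\dhat_{j,1},\dots,\dhat_{j,j}$ from them. Define
\begin{equation}\label{eq:series}
\Lhat_J=\sum_{j=0}^J\frac1{j!\,n'}\sum_{i=1}^{n'}\ell_i\prod_{a=1}^j\dhat_{j,a}^\top z_i.
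\end{equation}
Each factor has variance of order up to $jk/n$, so the individual weights can be very inaccurate. Under Assumption~\ref{a:weak}, their errors are nearly uncorrelated across examples.

\noindent\textbf{Long-Range Dependence.} Without that assumption, $\Sigma=\E zz^\top$ can have eigenvalues of order $k$. Noise along the corresponding directions does not average out. We therefore split the spectrum into three parts. The top part has small dimension, and we learn it by minimizing the logistic loss in~\eqref{eq:logistic}. In the bottom part the noise does average out, so we never learn this part, and we use products of local estimates whenever it enters an expectation. The middle part is a randomly placed band that carries little of $U$. Discarding it opens a gap that protects the top fit from the noise at the bottom.

Algorithm~\ref{alg:main} gives the procedure. Its constants $B,L,N$ are set in Appendix~\ref{app:any}. Every expectation in it is estimated from fresh samples by the product formula~\eqref{eq:product}.

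\begin{algorithm}[t]
\caption{Evaluation with a partly implicit density ratio}\label{alg:main}
\textbf{Input}: Source and target samples, graph $G$, constants $B,L,N$ \\
\nl Form an empirical estimate $\hat\Sigma$ of $\Sigma$ from $\lceil k/\log k\rceil$ pairs \\
\nl Draw $j$ uniformly from $[N]$, and put $\lambda_i=k^{1-i/(100N)}$ for $i=j,j+1$ \\
\nl Let $\bb(z)$ list $u^\top z/\sqrt\lambda$ over the orthonormal eigenpairs $(u,\lambda)$ of $\hat\Sigma$ with $\lambda\ge\lambda_j$ \\
\nl Let $\Pi$ project onto the eigenvectors with $\lambda<\lambda_{j+1}$ \\
\nl Take $N$ projected gradient steps on $F(a)=\E\log(1+e^{\delta^\top\Pi z+a^\top\bb(z)})$ over $\|a\|\le B$, with average iterate $\bar a$ \\
\nl \Return{an estimate of $\E[\ell\min\{e^{\delta^\top\Pi z+\bar a^\top\bb(z)},e^L\}]$, clipped to $[0,1]$}
\end{algorithm}

\section{Theoretical Analysis}

All proofs are in Appendix~\ref{app:theory}. Our first result needs only Assumption~\ref{a:main}.

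\begin{theorem}\label{thm:any}
Fix $\Delta,\alpha,R$ and $\varepsilon\in(0,1)$. There are constants $C,k_0$ such that the following holds for every known graph $G$ of maximum degree at most $\Delta$ on $k\ge k_0$ slices. Under Assumption~\ref{a:main}, if $n\ge Ck/\log k$, then Algorithm~\ref{alg:main} runs in polynomial time and satisfies $\E|\Lhat-\Lt|\le\varepsilon$.
\end{theorem}

The algorithm never samples from a fitted model and never computes a partition function.

Next we add weak dependence. Let $\Err(n,G)$ be the minimax value of $\E|\Lhat-\Lt|$ over all instances that satisfy Assumptions~\ref{a:main} and~\ref{a:weak}, when $G$ is known.

\begin{theorem}\label{thm:weak}
Let $G$ have maximum degree at most $\Delta$, and let $k,n\ge2$.
\begin{enumerate}
\item[(a)] Let $R\le R_0$. There is $C=C(\Delta,\alpha,K,R_0)$ such that, under Assumptions~\ref{a:main} and~\ref{a:weak}, for every integer $J\ge0$ with $n\ge CJ\log(kn)$,
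\[
\E|\Lhat_J-\Lt|\le\underbrace{\Big(\frac{CR}{\sqrt{J+1}}\Big)^{J+1}}_{\text{truncation}}+\underbrace{\frac1{\sqrt n}\bigg[C+\sum_{j=1}^J\Big(\frac{C(1+k/n)}{j}\Big)^{j/2}\bigg]}_{\text{estimation}}.
\]
\item[(b)] Let $R\le1$, $K^2\ge(\Delta+1)2^\Delta$ and $n\le k/100$. For every integer $D\ge1$,
\[
n\Big(\frac{2n}k+2\sqrt{\frac Dk}\Big)^D\le\frac1{100}\quad\Longrightarrow\quad\Err(n,G)\ge\frac14\Big(\frac R{20\sqrt D}\Big)^D.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix $\Delta,\alpha$, $R\in(0,1]$ and $K^2\ge(\Delta+1)2^\Delta$. Let $k\to\infty$ along any sequence of graphs of maximum degree at most $\Delta$.
\begin{enumerate}
\item[(a)] If $J\ge0$ is fixed and $k^{J/(J+1)}\ll n\ll k^{(J+1)/(J+2)}$, then for all large $k$,
\[
\frac14\Big(\frac R{20\sqrt{J+1}}\Big)^{J+1}\le\Err(n,G)\le\Big(\frac{CR}{\sqrt{J+1}}\Big)^{J+1},\qquad C=C(\Delta,\alpha,K).
\]
\item[(b)] $\Err(n,G)\to0$ if and only if $n\ge k^{1-o(1)}$.
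\item[(c)] If $k\sim n(\log n)^b$ for a fixed $b>1$, then $\Err(n,G)=n^{-1/(2b)+o(1)}$.
\item[(d)] If $k=O(n)$, then $\Err(n,G)=\Theta(n^{-1/2})$.
\end{enumerate}
\end{corollary}

\noindent Two features of these rates deserve comment.
\begin{itemize}
\item For each $J$ and sufficiently small $R$, part (a) exhibits a jump in the minimax error at $n=k^{(J+1)/(J+2)}$. This is the sample size at which one more term of $\E[\ell e^U]$ becomes estimable.
\item The lower bound uses independent slices and a known source law. Up to the constants shown, not knowing a weakly dependent source law costs nothing.
\end{itemize}

Finally, we take the graph away.

\begin{theorem}\label{thm:unknown}
Suppose that the estimator is not given $G$.
\begin{enumerate}
\item[(a)] Let $R\le1$, let $k$ be even and sufficiently large, and let $n\le(k\log k)/40$. Every estimator has $\E|\Lhat-\Lt|\ge\frac14(R/35)^3$ on some instance that satisfies Assumptions~\ref{a:main} and~\ref{a:weak}, with $K=2$ and $G$ a perfect matching.
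\item[(b)] For fixed $\Delta,\alpha,R,\varepsilon$, some estimator, not necessarily efficient, has $\E|\Lhat-\Lt|\le\varepsilon$ under Assumption~\ref{a:main} with $n=O(k\log k)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison to learning the weights.} Consider slices on a matching, and a sufficiently small fixed error. Learning the weights takes $\Omega(k)$ samples even when the matching is known, by Example 2.3. Evaluation takes $\Theta(k\log k)$ samples when the matching is unknown, and $O(k^{1-c})$ when it is known. The user's graph is thus worth a polynomial factor in data, and a method that must first estimate the weights accurately cannot realize this gain.

\section{Conclusion}

Under Assumption~\ref{a:main}, a known dependency graph allows a model to be evaluated from too few samples to learn the density ratio. Weak dependence makes the saving polynomial, and an unknown graph removes it. One gap remains. Under Assumption~\ref{a:main} alone, consistency requires $n\ge k^{1-o(1)}$ and is possible for $n\gg k/\log k$, and we do not know where the threshold lies between these. The constant in Theorem~\ref{thm:any} also grows quickly as $\varepsilon$ decreases. Noisy slices and very rare slices fall outside our assumptions.

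\appendix

\section{Notation Glossary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k,\ n$ & Number of slices, and number of samples from each domain.\\
$G,\ \Delta,\ \alpha$ & Dependency graph, degree bound, and lower bound on conditional probabilities.\\
$\phi,\ d$ & Vector of clique monomials, and its dimension.\\
$w,\ \delta$ & Density ratio $p_t/p_s$, and its parameter: $w\propto\exp(\delta^\top\phi)$.\\
$z,\ U$ & $z=\phi(x)-\phi(y)$ for independent $x\sim p_s$ and $y\sim p_t$, and $U=\delta^\top z$.\\
$R,\ K$ & Size of the shift, and sub-Gaussian constant.\\
$\Lt,\ \Err(n,G)$ & Target performance, and minimax error under Assumptions~\ref{a:main} and~\ref{a:weak}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results}\label{app:theory}

We prove the two propositions and then the theorems in order. We often use the following consequence of Cauchy--Schwarz. For a real random vector $X$ and a complex random variable $f$,
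\begin{equation}\label{eq:bessel}
\E XX^\top\preceq\lambda I\quad\Longrightarrow\quad\|\E[fX]\|^2\le\lambda\,\E|f|^2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:swap}}

We have $p_s(x)p_t(y)e^U=p_t(x)p_s(y)$. Summing against $\E[\ell\mid x]$ and against $F(z)$ gives the two identities.

For~\eqref{eq:logistic}, swap the pair with probability $1/2$. Given the resulting pair, the probability that a swap occurred is $\sig(U)$, evaluated at that pair. A swap negates $z$, so the expected log loss of the predictor $\sig(v^\top z)$ is $\E\log(1+e^{v^\top z})$. The left side of~\eqref{eq:logistic} is therefore the expected Kullback--Leibler divergence between Bernoulli laws with means $\sig(U)$ and $\sig(v^\top z)$. Apply Pinsker's inequality, and note that the squared difference of these means is unchanged by a swap.\qed

\subsection{Proof of Proposition~\ref{prop:local}}

It suffices to treat one domain. Fix $i$ and $\beta$, and let $\theta$ be the probability of $g_i=1$ given $\beta$. Put $A_{i\beta}=H(N^+_{i\beta})-H(N^-_{i\beta})$ and $N=N^+_{i\beta}+N^-_{i\beta}$. Let $\mathcal F_i$ be generated by all coordinates other than $i$ in all $m$ samples. Given $\mathcal F_i$, the count $N^+_{i\beta}$ is $\mathrm{Bin}(N,\theta)$. The formula $H(j)=\int_0^1\frac{1-t^j}{1-t}dt$ gives $\E[H(N^+_{i\beta})\mid\mathcal F_i]=\int_{1-\theta}^1\frac{1-t^N}{1-t}dt$. Hence
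\[
\E[A_{i\beta}\mid\mathcal F_i]=\log\frac\theta{1-\theta}+b_{i\beta},\qquad |b_{i\beta}|=\Big|\int_{1-\theta}^\theta\frac{t^N}{1-t}\,dt\Big|\le\frac{(1-\alpha)^N}\alpha.
\]
Every pattern on $j$ slices has probability at least $\alpha^j$. So $N$ is binomial with success probability at least $\alpha^\Delta$, and $\E\|b\|^2\le Cke^{-cm}$.

Let $\xi_{i\beta}=A_{i\beta}-\E[A_{i\beta}\mid\mathcal F_i]$. For $X\sim\mathrm{Bin}(m,q)$ and $X'\sim\mathrm{Bin}(m-1,q)$, the Efron--Stein inequality gives
\[
\Var H(X)\le mq\,\E\frac1{(X'+1)^2}\le mq\,\E\frac2{(X'+1)(X'+2)}\le\frac2{mq}.
\]
Both counts have $q\ge\alpha^{\Delta+1}$, so $\E\xi_{i\beta}^2\le\Var A_{i\beta}\le C/m$. If $i'\notin\partial i\cup\{i\}$, then $\xi_{i'\beta'}$ is $\mathcal F_i$-measurable and hence uncorrelated with $\xi_{i\beta}$. Each row of $\Cov(\xi)$ thus has at most $(\Delta+1)2^\Delta$ nonzero entries, and $\Cov(\xi)\preceq(C/m)I$.

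The linear map $M$ in~\eqref{eq:psihat} has orthogonal rows of norm at most $1$. By Fourier inversion it sends the true log odds to $\psi$, so $\hat\psi-\psi=M(\xi+b)$. Therefore $\|\E\hat\psi-\psi\|^2\le Cke^{-cm}$ and $\Cov(\hat\psi)\preceq(C/m+Cke^{-cm})I$. For $m\ge C\log k$, the claim follows after adjusting the constants.\qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

The main step is to estimate an expectation that involves $\delta^\top\Pi z$ without learning $\Pi\delta$. In this subsection, $o(1)$ terms tend to zero as $k\to\infty$, uniformly over graphs and instances.

\begin{lemma}\label{lem:oracle}
Fix a bounded continuous $f:\mathbb R\to\mathbb R$, constants $A,\eta>0$, and $\nu\in(0,1/100]$. There is $C_0$ such that the following holds under Assumption~\ref{a:main} for all large $k$. Suppose that we are given an orthogonal projection $\Pi$, a real function $\theta(z)$ and a vector-valued function $\bb(z,\ell)$ such that, for some $r$ and $\lambda$:
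\begin{enumerate}
\item[(i)] $\|\delta^\top\Pi z\|_2\le A$ and $\|\theta(z)\|_2\le A$;
\item[(ii)] $\E\bb\bb^\top\preceq2I$, and $\|\bb\|^2\le r\le k^{1/50}$ everywhere;
\item[(iii)] $\Pi\Sigma\Pi\preceq\lambda I$ and $r\lambda\le k^{1-\nu}$.
\end{enumerate}
Then $2m$ samples from each domain, where $m=\lceil C_0k/\log k\rceil$, suffice to estimate $\E[\bb\,f(\delta^\top\Pi z+\theta(z))]$ with expected Euclidean error at most $\eta$.
\end{lemma}

\begin{proof}
Write $Y=\delta^\top\Pi z$, so that $\|Y+\theta\|_2\le2A$. Restrict $f$ to a long interval and extend it to a continuous periodic function with the same bound. By Fej\'er's theorem and Chebyshev's inequality, there is a trigonometric polynomial $f_0$, depending only on $f,A,\eta$, with $\|(f-f_0)(Y+\theta)\|_2\le\eta/2$. By~\eqref{eq:bessel}, replacing $f$ with $f_0$ costs at most $\eta/\sqrt2$. It remains to treat each of finitely many functions $e^{\ii\omega t}$ with error $o(1)$. We then combine these estimates and take the real part.

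Split $m$ of the samples into $T=\lceil\sqrt k\rceil$ batches of size $\lfloor m/T\rfloor$. By Proposition~\ref{prop:local}, the resulting $\dhat_1,\dots,\dhat_T$ have covariance at most $\sigma^2I$, where $\sigma^2=CT/m$. If $\dbar$ is their common mean, then $\bar Y=\dbar^\top\Pi z$ satisfies $\sup_z|\bar Y-Y|=o(1)$. Define
\begin{equation}\label{eq:product}
Z(z)=e^{\ii\omega\theta(z)}\prod_{a=1}^T\Big(1+\frac{\ii\omega\,\dhat_a^\top\Pi z}T\Big).
\end{equation}
Our estimate is the average of $\bb\,Z\,\ind{|Z|\le k^{1/8}}$ over the $m$ remaining pairs.

Let $\chi=\ind{|\bar Y|\le k^{1/8}}$, so that $\Pr(\chi=0)=O(k^{-1/4})$. Fix $z$ with $\chi=1$. Then $\bar Y^2/T\le k^{-1/4}$, and averaging over the batches gives
\begin{equation}\label{eq:Zmean}
\E[Z\mid z]=e^{\ii\omega\theta}(1+\ii\omega\bar Y/T)^T=e^{\ii\omega(Y+\theta)}+o(1).
\end{equation}
For the same $z$, the product of any subset of the factors in~\eqref{eq:product} has second moment at most
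\[
\Big(1+\frac{\omega^2(\bar Y^2+4d\sigma^2)}{T^2}\Big)^T\le\exp\big(\omega^2(k^{-1/4}+Ck/m)\big)\le V:=k^{\nu/2},
\]
provided that $C_0$ is large enough. We now bound four errors.

\emph{Clipping.} We have $\E\big|Z\ind{|Z|\le k^{1/8}}-Z\chi\big|\le Vk^{-1/8}+k^{1/8}\Pr(\chi=0)$. This remains $o(1)$ after multiplication by $\sqrt r$. So we may analyze the average of $\bb Z\chi$ instead.

\emph{Sampling.} Given the batches, this average has mean $\Phi=\E_{z,\ell}[\bb Z\chi]$. Its expected squared distance from $\Phi$ is at most $rV/m=o(1)$.

\emph{Shared noise.} The vector $\Phi$ is affine in each $\dhat_a$. Let $Z_{-a}$ omit the $a$-th factor of $Z$. Efron--Stein, followed by~\eqref{eq:bessel} and (iii), gives
\[
\E\|\Phi-\E\Phi\|^2\le\sum_{a=1}^T\frac{\omega^2\sigma^2}{T^2}\sum_l\E\big\|\E_{z,\ell}[\bb_lZ_{-a}\chi\,\Pi z]\big\|^2\le\frac{\omega^2\sigma^2}T\,\lambda rV=O(k^{-\nu/2}\log k).
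\]

\emph{Bias.} By~\eqref{eq:Zmean} and~\eqref{eq:bessel}, $\|\E\Phi-\E[\bb e^{\ii\omega(Y+\theta)}]\|\le o(1)+\sqrt{2\Pr(\chi=0)}=o(1)$.
\end{proof}

We now analyze Algorithm~\ref{alg:main}. Set $B^2=8R^2/\varepsilon$ and $L^2=4R^2/\varepsilon$. Choose an integer $N$ so large that
\begin{equation}\label{eq:N}
(1+e^L)^2\big(3B/\sqrt N\big)^{1/2}\le\varepsilon/8,
\end{equation}
and put $\nu=1/(200N)$.

\paragraph{Step 1: splitting the spectrum.} Since $\|z\|^2\le4d$, we have $\E\|\hat\Sigma-\Sigma\|_F^2=O(k\log k)$. Write $\delta=\delta_{\rm top}+\delta_{\rm mid}+\Pi\delta$, according to whether the eigenvalues of $\hat\Sigma$ are at least $\lambda_j$, lie in $[\lambda_{j+1},\lambda_j)$, or are smaller. The $N$ possible middle bands are disjoint, and $\E\,\delta^\top\hat\Sigma\delta\le R^2$. By Markov's inequality, with probability at least $1-\varepsilon/4-o(1)$,
\begin{equation}\label{eq:good}
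\|\hat\Sigma-\Sigma\|\le k^{0.6},\qquad\delta^\top\hat\Sigma\delta\le B^2,\qquad\delta_{\rm mid}^\top\hat\Sigma\delta_{\rm mid}\le B^2/N.
\end{equation}
Condition on $\hat\Sigma$ and $j$ satisfying~\eqref{eq:good}. Because $\lambda_{j+1}\ge k^{0.98}$, we have $v^\top\Sigma v\le2v^\top\hat\Sigma v$ for all $v$ in the span of the top and middle eigenvectors. It follows that
\[
\E\bb\bb^\top\preceq2I,\qquad\|\delta_{\rm mid}^\top z\|_2\le B\sqrt{2/N},\qquad\|\delta^\top\Pi z\|_2\le R+\sqrt2B\le3B.
\]
Also $\|\bb\|^2\le r:=4d/\lambda_j$ and $\Pi\Sigma\Pi\preceq2\lambda_{j+1}I$. For large $k$, we have $1\le r\le k^{1/50}$ and $2r\lambda_{j+1}=8dk^{-2\nu}\le k^{1-\nu}$. So Lemma~\ref{lem:oracle} applies with $A=3B$ and $\theta=a^\top\bb$, for every $\|a\|\le B$. It also applies with the same $\theta$ and the scalar test function $\ell$.

\paragraph{Step 2: learning the top part.} We can write $\delta_{\rm top}^\top z=a_*^\top\bb(z)$, where $\|a_*\|^2=\delta_{\rm top}^\top\hat\Sigma\delta_{\rm top}\le B^2$. The map $t\mapsto\log(1+e^t)$ is $1$-Lipschitz, so
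\[
F(a_*)\le\E\log(1+e^U)+B\sqrt{2/N}.
\]
The function $F$ is convex, and its gradient $\E[\bb\sig(\delta^\top\Pi z+a^\top\bb)]$ has norm at most $\sqrt2$. Start at $a_1=0$. At step $i$, estimate the gradient by Lemma~\ref{lem:oracle} with $\eta=N^{-1/2}$. Project the estimate onto the ball of radius $2$, which does not increase its error, and call the result $\gamma_i$. Let $a_{i+1}$ be the projection of $a_i-s\gamma_i$ onto the ball of radius $B$, where $s=B/\sqrt N$.

Summing $\|a_{i+1}-a_*\|^2\le\|a_i-a_*\|^2-2s\gamma_i^\top(a_i-a_*)+4s^2$ gives $\sum_{i\le N}\gamma_i^\top(a_i-a_*)\le\frac52B\sqrt N$. By convexity, $\bar a=\frac1N\sum_{i\le N}a_i$ satisfies $\E F(\bar a)-F(a_*)\le\frac52B/\sqrt N+2B\eta$. Hence
\[
\E F(\bar a)-\E\log(1+e^U)\le6B/\sqrt N.
\]
The function $\tilde U=\delta^\top\Pi z+\bar a^\top\bb(z)$ is linear in $z$, so~\eqref{eq:logistic} yields $\E(\sig(\tilde U)-\sig(U))^2\le3B/\sqrt N$.

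\paragraph{Step 3: evaluating.} Let $f(t)=\min\{e^t,e^L\}$. By Proposition~\ref{prop:swap},
\[
0\le\Lt-\E[\ell f(U)]\le\E[e^U\ind{U>L}]=\Pr(-U>L)\le R^2/L^2=\varepsilon/4.
\]
We have $|f(t)-f(t')|\le(1+e^L)^2|\sig(t)-\sig(t')|$. So Step 2 and~\eqref{eq:N} give $\E|f(\tilde U)-f(U)|\le\varepsilon/8$. A last use of Lemma~\ref{lem:oracle} estimates $\E_{z,\ell}[\ell f(\tilde U)]$ with expected error at most $\varepsilon/8$.

When~\eqref{eq:good} fails, the error is at most $1$. The total expected error is therefore at most $3\varepsilon/4+o(1)$. The algorithm uses one eigendecomposition and $N+1$ calls to Lemma~\ref{lem:oracle}. Each takes polynomial time and $O(k/\log k)$ samples.\qed

\subsection{Proof of Theorem~\ref{thm:weak}(a)}

Constants in this subsection depend only on $\Delta,\alpha,K,R_0$.

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{a:main} and~\ref{a:weak}, $\|\delta\|\le CR$, and $\|v^\top z\|_q\le C\sqrt q\,\|v\|$ for all $v$ and all $q\ge1$.
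\end{lemma}

\begin{proof}
Let $I$ be an independent set of $G$. Given the slices outside $I$, the slices in $I$ are independent, each with variance at least $\alpha$. Moreover, $\log w$ is affine in them, and $g_i$ has coefficient $D_i=\sum_{S\ni i}\delta_Sg_{S\setminus i}$. Each pattern on $\partial i$ has probability at least $\alpha^\Delta$, so Parseval's identity gives
\[
R^2\ge\Var_s(\log w)\ge\alpha\sum_{i\in I}\E_sD_i^2\ge\alpha^{\Delta+1}\sum_{i\in I}\sum_{S\ni i}\delta_S^2.
\]
Summing over the classes of a proper $(\Delta+1)$-coloring proves the first claim.

Let $\mu=\E_t\phi-\E_s\phi$. The variational formula for relative entropy and Assumption~\ref{a:weak} give
\[
\|\mu\|^2/(2K^2)\le\mathrm{KL}(p_t\|p_s)\le\mathrm{KL}(p_t\|p_s)+\mathrm{KL}(p_s\|p_t)=-\E U\le R_0.
\]
So $z$ has bounded mean, and $z-\E z$ is sub-Gaussian. This proves the second claim.
\end{proof}

By Lemma~\ref{lem:moments} and $j!\ge(j/e)^j$, we have $\E|U|^j/j!\le(CR/\sqrt j)^j$. The terms of $\E[\ell e^U]$ with $j>J$ therefore contribute at most
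\[
\Big(\frac{CR}{\sqrt{J+1}}\Big)^{J+1}\sum_{i\ge0}\Big(\frac{CR_0}{\sqrt{i+1}}\Big)^i.
\]
The series converges, and this gives the truncation term.

The term $j=0$ of~\eqref{eq:series} has error at most $C/\sqrt n$. Fix $1\le j\le J$, and let $M_j=\frac1{n'}\sum_i\ell_i\prod_a\dhat_{j,a}^\top z_i$. By the triangle inequality and $j!\ge(j/e)^j$, it suffices to show that
\begin{equation}\label{eq:Mj}
\E\big(M_j-\E[\ell U^j]\big)^2\le\frac1n\big(Cj(1+k/n)\big)^j.
\end{equation}
Write $\dhat_{j,a}=\dbar+\xi_a$, with independent centered $\xi_a$. Proposition~\ref{prop:local} and the condition on $n$ give $\|\dbar-\delta\|\le1/n$ and $\Cov(\xi_a)\preceq\sigma^2I$, where $\sigma^2=Cj/n$.

\emph{Bias.} We have $\E M_j=\E[\ell(\dbar^\top z)^j]$. By telescoping, H\"older's inequality and Lemma~\ref{lem:moments}, this is within $j(C\sqrt j)^j/n$ of $\E[\ell U^j]$.

\emph{Sampling.} The expected variance of $M_j$ given the batches is at most
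\[
\frac1{n'}\E\big((\dbar^\top z)^2+4d\sigma^2\big)^j\le\frac1{n'}(Cj+Cjk/n)^j.
\]

\emph{Shared noise.} The mean of $M_j$ given the batches is $\E_{z,\ell}[\ell\prod_a(\dbar+\xi_a)^\top z]$. Expanding the product gives $2^j$ orthogonal terms. A term with $i\ge1$ noise factors has second moment at most $\sigma^{2i}\|\E[fz^{\otimes i}]\|^2$, where $f=\ell(\dbar^\top z)^{j-i}$ and $\E f^2\le(Cj)^{j-i}$. For $i=1$, inequality~\eqref{eq:bessel} bounds this by $(Cj)^j/n$. For $i\ge2$, let $(f',z')$ be an independent copy of $(f,z)$. Applying Lemma~\ref{lem:moments} conditionally on $z'$ gives
\[
\|\E[fz^{\otimes i}]\|^2=\E[ff'(z^\top z')^i]\le\E f^2\cdot\|z^\top z'\|_{2i}^i\le(Cj)^{j-i}(Cjk)^{i/2}.
\]
Since $j\le n$, the second moment of the term is at most
\[
(Cj)^j(k/n)^{i/2}(j/n)^{i/2}\le(j/n)\big(Cj(1+k/n)\big)^j.
\]
Summing the three contributions, and absorbing $2^j$ and fixed powers of $j$ into $C^j$, proves~\eqref{eq:Mj}.\qed

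\subsection{Proof of Theorem~\ref{thm:weak}(b)}\label{app:lower}

We construct a loss that responds to the shift but has no components of low degree. The same loss will serve for Theorem~\ref{thm:unknown}.

\begin{lemma}\label{lem:loss}
Let $1\le D\le k$, $R\le1$ and $a=R/(2\sqrt k)$. There is a function $h(x)=\sum_Sh_{|S|}x_S$ from $\{\pm1\}^k$ to $[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] For uniform $x$, $\gamma:=\E[h(x)\prod_i(1+ax_i)]\ge(R/(20\sqrt D))^D$.
\item[(ii)] Let $t\ge0$, and let $Q(\zeta)=\sum_{j=0}^kq_j\zeta^j$ satisfy $|Q(\zeta)|\le\exp(kt|\zeta|+k|\zeta|^2/2)$ for complex $|\zeta|\le1$. If $\tau=t+\sqrt{D/k}\le1$, then $|\sum_jh_j^2q_j|\le\tau^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=1/\sqrt{Dk}$ and
\[
\tilde h(x)=2^{-D}e^{-D/2}\sum_{l=0}^D(-1)^{D-l}\binom Dl\prod_{i=1}^k(1+\ii lsx_i).
\]
Each product has modulus at most $(1+D/k)^{k/2}\le e^{D/2}$, so $|\tilde h|\le1$. A $D$-th finite difference annihilates polynomials in $l$ of degree below $D$. Hence $\tilde h$ has no Fourier coefficients below level $D$. Let $h=\mathrm{Re}(u\tilde h)$, where $|u|=1$ is chosen so that $\gamma=|\E[\tilde h\prod_i(1+ax_i)]|$.

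For (i), use $\E\prod_i(1+\ii\omega x_i)(1+ax_i)=(1+\ii a\omega)^k$. The integral formula for finite differences gives
\[
\gamma=2^{-D}e^{-D/2}(sa)^D\frac{k!}{(k-D)!}\,\big|\E(1+\ii a\Omega)^{k-D}\big|,
\]
where $\Omega$ is a sum of $D$ independent uniform variables on $[0,s]$. The modulus of $(1+\ii a\Omega)^{k-D}$ lies in $[1,e^{1/8}]$. Its phase $(k-D)\arctan(a\Omega)$ is $ka$-Lipschitz in $\Omega$, and so has variance at most $k^2a^2/(12k)\le1/48$. Rotating by the mean phase and using $\cos\vartheta\ge1-\vartheta^2/2$, we see that the last expectation has modulus at least $1-e^{1/8}/96>0.98$. Since $k!/(k-D)!\ge(k/e)^D$, we get $\gamma\ge0.98\,(R/(4e^{3/2}\sqrt D))^D$, which implies (i).

For (ii), write $h=\sum_lc_l\prod_i(1+\ii\omega_lx_i)$, with real $\omega_l$, $\omega_l^2\le D/k$ and $\sum_l|c_l|\le e^{-D/2}$. Then $h_j=\sum_lc_l(\ii\omega_l)^j$, and
\[
F(\lambda):=\sum_jh_j^2q_j\lambda^j=\sum_{l,l'}c_lc_{l'}Q(-\lambda\omega_l\omega_{l'}).
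\]
For $|\lambda|\le1/\tau$, the arguments of $Q$ have modulus at most $D/(k\tau)\le1$. Therefore
\[
|F(\lambda)|\le\exp\Big(-D+\frac{Dt}\tau+\frac{D^2}{2k\tau^2}\Big)\le1,
\]
because $D/(k\tau^2)\le\sqrt{D/k}/\tau=1-t/\tau$. The polynomial $F$ vanishes to order at least $D$ at $0$, so the Schwarz lemma gives $|F(1)|\le\tau^D$.
\end{proof}

\paragraph{The instances.} The hypothesis of the theorem implies $D\le k$. Let $p_s$ be uniform. For $v\in\{\pm1\}^k$, let the target have density ratio $w_v(x)=\prod_i(1+av_ix_i)$. These product laws satisfy the second condition of Assumption~\ref{a:main} for every $G$. By the bounded differences inequality, they satisfy Assumption~\ref{a:weak} with $K^2=(\Delta+1)2^\Delta$. Put $a'=\operatorname{artanh}a\le1.1a$. Then $U=a'v^\top(x-y)$, so $\E U^2\le1.21a^2(2k+a^2k^2)\le R^2$.

Let $h_v(x)=h(v_1x_1,\dots,v_kx_k)$. Define $P_\pm$ to be the law of the data when $v$ is uniform and $\ell$ is Bernoulli with mean $(1\pm h_v(g))/2$. Under $P_\pm$, we have $\Lt=(1\pm\gamma)/2$. So every estimator has worst-case error at least
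\begin{equation}\label{eq:lecam}
\tfrac\gamma2\big(1-\TV(P_+,P_-)\big).
\end{equation}

\paragraph{Indistinguishability.} Let $P_0$ keep the same law for the slice vectors and replace the losses with fair coins. A labeled example has likelihood ratio $1\pm(2\ell-1)h_v(g)$ against this law. Conditioning on the target sample gives
\begin{equation}\label{eq:chi}
1+\chi^2(P_\pm\|P_0)=\E(1+\kappa)^n,\qquad\kappa=\E_s[h_vh_{v'}],
\end{equation}
where $v$ and $v'$ are independent draws from the posterior given the target sample.

Averaging over that sample, the signs $v_iv_i'$ are independent and identically distributed. If $X_i$ is the sum of the $i$-th slice over the target sample, their mean is
\[
\rho=\E\tanh^2(a'X_i)\le1.21a^2(n+n^2a^2)\le n/k.
\]
We have $\kappa=\sum_jh_j^2q_j$ for $Q(\zeta)=\prod_i(1+\zeta v_iv_i')$. Since $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$, Lemma~\ref{lem:loss}(ii) applies with $t=|v^\top v'|/k$. Put $X=v^\top v'/k-\rho$ and $\tau_0=n/k+\sqrt{D/k}$. As $|h|\le1$, we obtain $|\kappa|\le\min\{1,(\tau_0+|X|)^D\}$.

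For $D\ge2$, this is at most $(2\tau_0)^D+4X^2$. For $D=1$, it is at most $2\tau_0+\sqrt kX^2/2$, and the hypothesis gives $n\le\sqrt k/200$. In both cases, $n|\kappa|\le0.01+0.04kX^2$. By Hoeffding's lemma, $\sqrt kX$ is sub-Gaussian with variance proxy $1$. So~\eqref{eq:chi} is at most $e^{0.01}(1-0.08)^{-1/2}<1.06$. Therefore $\TV(P_+,P_-)\le\sqrt{0.06}<1/4$, and~\eqref{eq:lecam} completes the proof.\qed

\paragraph{The claim in Example 2.3.} Let $\bar w$ be the posterior mean of $w_v$ given the slice vectors. The same calculation gives $\E\,\E_s(\bar w-1)^2=(1+a^2\rho)^k-1$, which tends to $0$ when $n\ll k$. In contrast, $\E_s(w_v-1)^2\ge R^2/4$.

\subsection{Proof of Corollary~\ref{cor:rates}}

(a) The estimation term of Theorem~\ref{thm:weak}(a) is $O((k^J/n^{J+1})^{1/2})=o(1)$. The hypothesis of Theorem~\ref{thm:weak}(b) holds with $D=J+1$, because $n(n/k)^{J+1}\to0$ and $nk^{-(J+1)/2}\to0$.

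(b) The error $\Err(n,G)$ is nonincreasing in $n$. The lower bound in (a) is positive for each $J$, and the upper bound tends to $0$ as $J\to\infty$.

(c) Take $J=\lfloor\log n/\log(k/n)\rfloor$, so that $(k/n)^J\le n$. For large $n$, the summands in the estimation term increase with $j\le J$. Both terms are then at most $J^{-J/2}e^{O(J)}=n^{-1/(2b)+o(1)}$. For the lower bound, take $D=\lceil\log(100n)/\log(k/(4n))\rceil$. Then $D\sim J$, and $\sqrt{D/k}\le n/k$ for large $n$, so Theorem~\ref{thm:weak}(b) applies.

(d) Take $J=\lceil\log n\rceil$. The truncation term is $O(1/n)$, and the sum in the estimation term is bounded. The lower bound holds already for estimating a Bernoulli mean with no shift.\qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

\paragraph{Part (a).} Write $k=2m$ and $g=(x,x')$, with $x,x'\in\{\pm1\}^m$. Take $h,a,\gamma$ from Lemma~\ref{lem:loss} in dimension $m$, with $D=3$. Let $p_s$ be uniform. For a permutation $\pi$ of $[m]$, define
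\[
w_\pi(g)=\prod_{i=1}^m(1+ax_ix'_{\pi(i)}),\qquad h_\pi(g)=h(x_1x'_{\pi(1)},\dots,x_mx'_{\pi(m)}).
\]
Both laws are Markov on the matching given by $\pi$. The products $x_ix'_{\pi(i)}$ are independent in both domains, so $\E U^2\le R^2$ as before. Define $P_\pm$ and $P_0$ as in Appendix~\ref{app:lower}, with $\pi$ uniform. By~\eqref{eq:lecam}, it suffices to show that $\TV(P_\pm,P_0)\to0$.

For two permutations $\pi$ and $\pi'$, let $N$ be the number of fixed points of $\pi^{-1}\pi'$. The characters $x_Sx'_{\pi(S)}$ and $x_{S'}x'_{\pi'(S')}$ agree exactly when $S=S'$ is a union of cycles of $\pi^{-1}\pi'$. Put $Q(\zeta)=\sum_jq_j\zeta^j=\prod_c(1+\zeta^{|c|})$, where $c$ ranges over these cycles. Then
\[
\kappa:=\E_s[h_\pi h_{\pi'}]=\sum_jh_j^2q_j,\qquad\E_s[w_\pi w_{\pi'}]=Q(a^2).
\]
At most $m/2$ cycles have length two or more, so $|Q(\zeta)|\le\exp(N|\zeta|+m|\zeta|^2/2)$ for $|\zeta|\le1$. Lemma~\ref{lem:loss} gives $|\kappa|\le\min\{1,(N/m+\sqrt{3/m})^3\}$. For large $k$, we have $n\le(m\log m)/16$. There are two cases.
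\begin{itemize}
\item If $N\le\sqrt m$, then $(1+\kappa)^n\le\exp(27nm^{-3/2})=1+o(1)$.
\item If $N>\sqrt m$, then $\kappa\le3N/m$ and $Q(a^2)\le e^{N/m}$, so $(1+\kappa)^nQ(a^2)^n\le m^{N/4}$.
\end{itemize}

Let $\Lambda_\pi$ be the likelihood ratio of the target sample against the uniform law, and let $\bar\Lambda=\E_\pi\Lambda_\pi$. Under $P_0$, the event $\mathcal A=\{\bar\Lambda\ge1/k\}$ fails with probability at most $1/k$. Let $\mathcal X$ be the chi-squared divergence of $P_\pm$ from $P_0$, conditional on the target sample. As in~\eqref{eq:chi}, $1+\mathcal X$ is the mean of $(1+\kappa)^n$ over two posterior draws $\pi,\pi'$.

The joint law of the target sample and these draws has density $\Lambda_\pi\Lambda_{\pi'}/\bar\Lambda$ with respect to independent uniform choices. On $\mathcal A$, this is at most $k\Lambda_\pi\Lambda_{\pi'}$, whose mean over a uniform sample is $kQ(a^2)^n$. A uniform permutation has exactly $j$ fixed points with probability at most $1/j!$. Treating the two cases separately gives
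\[
\E[\mathbf 1_{\mathcal A}\mathcal X]\le o(1)+k\sum_{j>\sqrt m}\frac{m^{j/4}}{j!}\le o(1)+k\sum_{j>\sqrt m}(em^{-1/4})^j=o(1).
\]
Hence $\TV(P_\pm,P_0)\le1/k+\frac12(\E[\mathbf 1_{\mathcal A}\mathcal X])^{1/2}\to0$.

\paragraph{Part (b).} There are at most $(k+1)^{\Delta k}$ graphs, and $|\psi_S|\le\log(1/\alpha)$ for every nonempty clique $S$. Round the parameters to multiples of $\eta/d$. This gives a class $\mathcal P$ of positive laws, with $\log|\mathcal P|=O(k\log(k/\eta))$, that approximates every admissible law within $O(\eta)$ in total variation. The minimum distance estimate over a finite class has expected error at most three times the approximation error, plus $C\sqrt{\log|\mathcal P|/n}$~\citep{devroye2001}. So $O(k\log(k/\eta)/\eta^2)$ samples give $\hat p_s$ and $\hat p_t$ with expected error $O(\eta)$.

For $B>2$, let $\hat w=\min\{\hat p_t/\hat p_s,B\}$. Comparing $p_s\hat w$ first with $\min\{\hat p_t,B\hat p_s\}$ and then with $\min\{p_t,Bp_s\}$ gives
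\[
\sum_g|p_s(g)\hat w(g)-p_t(g)|\le4B\TV(\hat p_s,p_s)+2\TV(\hat p_t,p_t)+p_t(w>B).
\]
Since $p_s(w\le2)\ge1/2$, the last term is at most $2\Pr(|U|>\log(B/2))\le2R^2/\log^2(B/2)$. Choose $B$ large and then $\eta$ small, and average $\hat w\ell$ over $O(B^2/\varepsilon^2)$ fresh source examples.\qed

\section{Extended Related Work}\label{app:related}

\subsection{Evaluation and Observational Studies}
The quantity $\Lt$ is also the counterfactual mean in the average effect of treatment on the treated, so our results apply there under the same assumptions. \citet{zeng2024} study treatment effects with unstructured discrete covariates, where the cost is nearly linear in the number of cells. Here that number is $2^k$. Higher-order influence functions~\citep{robins2008} reduce bias with multilinear statistics, as our series estimator does. Multicalibration~\citep{kim2022} replaces a fitted ratio with a predictor that is accurate against a whole class of ratios, and its sample bounds depend on the complexity of that class. Recent work on evaluation with selective or surrogate labels~\citep{ulichney2026,shi2026} builds on estimated nuisance functions.

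\subsection{Estimation without Learning}
\citet{valiant2011} showed that properties of a discrete distribution can be estimated from too few samples to learn it. \citet{kong2018} estimate the variance explained by the best linear predictor from a sublinear sample, with an exponent that depends on the accuracy. Their result for unknown covariance assumes a bounded linear image of independent coordinates. It is the closest precedent for Corollary~\ref{cor:rates}(a). Thresholds that depend on the order of an expansion also occur for smooth functionals of a Gaussian mean~\citep{koltchinskii2021}. In our problem the functional is itself unknown, since it is determined by the loss.

\subsection{Learning and Testing Graphical Models}
Learning an Ising model on a known graph of bounded degree takes $\Theta(k)$ samples at small fixed total variation error~\citep{devroye2020}. For identity testing, \citet{canonne2017} separate known from unknown structure. Hidden random matchings appear in their lower bounds and in those of \citet{daskalakis2019}. Theorem~\ref{thm:unknown} uses this construction beyond the point at which the shift becomes detectable, which is why we condition on the target sample.

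\subsection{Borrowed Techniques}
Swapping two observations to cancel a normalizing constant underlies pairwise likelihood~\citep{liang2000} and the exchange algorithm~\citep{murray2006}. Estimating an exponential by products of independent unbiased estimates goes back at least to \citet{bhanot1985}. Harmonic numbers as estimators of log probabilities come from inverse binomial sampling~\citep{degroot1959}. Discarding a spectral band of low energy is the idea behind spectral regularity lemmas~\citep{szegedy2011}. Hiding a direction by matching low-order moments is standard in statistical query lower bounds~\citep{diakonikolas2017}.

\end{document}
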